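\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\U}{\mathrm{U}_1}
\newcommand{\FOt}{\mathrm{FO}^2}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title{On the maximality of the uniform one-dimensional fragment
with respect to universal axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which universal relational axioms can be added to the uniform
one-dimensional fragment $\U$ without losing the finite model property.
An added axiom may be used any number of times, also on structures made of
finitely many copies of the domain and finitely many extra points.
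Under this convention, the finite model property survives if and only if the
axiom is equivalent to a universal $\U$-sentence with existentially quantified
constants and predicates of arity at most one. Every other axiom makes it
possible to say, with auxiliary relations, that a binary relation is one-to-one.
It is decidable which case holds. For axioms with at most binary relations, the
same criterion applies to two-variable logic. If such an axiom is equality-free,
the criterion also separates the decidable extensions from the undecidable ones.
\end{abstract}

\section{Introduction}

The uniform one-dimensional fragment $\U$ \cite{HK14,KK14} brings relations of
higher arity within the reach of the methods of two-variable logic $\FOt$.
Its quantifiers come in blocks, and a block leaves no more than one variable
free. Inside a block, all relational atoms with several variables must have the
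same set of variables. This last requirement is called \emph{uniformity}.
Like $\FOt$, the logic has the finite model property \cite{KK14}.

The survey \cite{Ku16} argues that this design is canonical from below: when
equality is also used uniformly, the logic coincides with $\FOt$ on binary
vocabularies. The survey also draws attention to a limitation. The number
restrictions of description logics are not expressible in $\U$, and for the
simplest of them this follows from the finite model property.

Here we ask whether the design is canonical from above. The article \cite{HK14}
shows that dropping uniformity altogether gives an undecidable logic, but this
does not tell which individual non-uniform statements could be admitted.
Some certainly could. The statement that a graph has no induced $2K_2$, $C_4$ or
$C_5$ is far from uniform. Yet it holds precisely when the vertices can be
divided into a clique and an independent set \cite{FH77}, and with one auxiliary
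unary predicate this is a uniform statement. We call a universal sentence
\emph{uniformizable} if it can be made uniform in this way, using auxiliary
constants and predicates of arity at most one.

Our main result, Theorem \ref{main}, says that there are no other examples.
For a universal relational sentence $\gamma$, we define the extension
$\U(\gamma)$ of $\U$ by $\gamma$. If $\gamma$ is uniformizable, then
$\U(\gamma)$ has the finite model property. Otherwise $\U(\gamma)$ can say, with
auxiliary relations, that a binary relation and its inverse are functional.
Thus the limitation discussed in \cite{Ku16} marks an exact boundary.
We also show that uniformizability is decidable (Theorem \ref{decide}).
For axioms with at most binary relations, the classification holds over $\FOt$,
and for the equality-free ones among them it is also a classification of
decidability (Theorem \ref{binary}).

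As in any maximality theorem, we have to fix the closure properties of an
extension. We close under conjunction, renaming of relation symbols, and
\emph{copying}, which applies a sentence to finitely many copies of the domain
together with finitely many extra points. Copying is familiar from logical
transductions \cite{CE12}, and both $\FOt$ and $\U$ are closed under it.
Our negative results use copying and several instances of the axiom. They make
no claim about a single built-in relation, for which the picture is different:
$\FOt$ with one equivalence relation has the finite model property, although
$\FOt$ with two does not \cite{KO12}.

Extensions of $\FOt$ and $\U$ have mostly been studied one axiom at a time, for
example for orders \cite{Ot01,IK18} and equivalences \cite{KO12,KK15}.
We know of no earlier classification that ranges over all universal axioms.
The article \cite{BCV09} proves Lindstr\"om theorems for several other fragments,
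based on compactness. These allow arbitrary abstract extensions, whereas ours
concerns universal first-order sentences. The gap between unary predicates and
one-to-one relations recalls Shelah's classification of second-order quantifiers
\cite{Sh73}, where the reductions may use full first-order logic.
Uniform universal sentences are close to the parametric sentences of Oberschelp
\cite{Ob82}. Kruckman \cite{Kr19} proves that the related condition of disjoint
$n$-amalgamation for all $n$ is sufficient for a countably categorical theory to
be pseudofinite. Our work lies in proving necessity of such a condition, for a
different finite model question. Finally, uniformizable classes of graphs are
related to matrix partitions with finitely many obstructions \cite{FHX07,BK21}.
That literature starts from the partition, while we start from the obstructions.

The proof has three parts. Section \ref{secrules} isolates three amalgamation
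rules and shows that the failure of any of them defines one-to-one relations.
Section \ref{secforests} shows that the rules allow one to close cycles in
models of $\gamma$. Section \ref{seccharts} deduces uniformizability.

\section{Preliminaries}

Vocabularies are finite and relational unless constants are mentioned.
Auxiliary symbols may be nullary. We write $[n]$ for $\{1,\dots,n\}$.

An \emph{$X$-atom} is a relational atom whose set of variables is $X$.
The formulae of $\U$ are built from equalities and from atoms with at most one
variable, using Boolean connectives and the following rule. If $\varphi$ is a
Boolean combination of $\U$-formulae and of $X$-atoms, for a single set $X$, then
$\exists x_1\dots\exists x_n\varphi$ is a $\U$-formula, provided that it has at
most one free variable. In $\U$ \emph{with constants}, atoms may also have
constants as arguments. Every $\FOt$-sentence is a $\U$-sentence.

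\begin{theorem}[\cite{KK14}]\label{fmp}
Every satisfiable $\U$-sentence has a finite model.
\end{theorem}

A \emph{uniform universal sentence} is a conjunction of sentences
$\forall\bar x\,\psi$, possibly with constants, where $\psi$ is a Boolean
combination of equalities, atoms with at most one variable, and $X$-atoms for a
single set $X$. A universal sentence $\gamma$ is \emph{uniformizable} if it is
equivalent to some $\exists\bar c\,\exists\bar P\,\theta$, where $\theta$ is a
uniform universal sentence, $\bar c$ are constants and $\bar P$ are predicates of
arity at most one.

We next define copying. Let $S$ and $T\neq\emptyset$ be disjoint finite sets.
An $n$-ary relation $R$ on $S\cup(\Delta\times T)$ amounts to a family of
relations $R_w$ on $\Delta$, one for each $w\in(S\cup T)^n$. The arity of $R_w$
is the number of entries of $w$ that lie in $T$. For a sentence $\varphi$, let
$\varphi^{S,T}$ be the sentence about the relations $R_w$ which says that
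$\varphi$ holds on $S\cup(\Delta\times T)$. To obtain it, split each quantifier
block into cases by labelling its variables with elements of $S\cup T$. Delete
the variables labelled in $S$, and replace each $R$ by the appropriate $R_w$.
An equality is kept if its two labels are the same element of $T$, and is
otherwise replaced by its truth value. In each case the $X$-atoms of a block turn
into $X'$-atoms for a single $X'$. Hence $\U$ is closed under copying, and
clearly so is $\FOt$.

An \emph{instance} of $\gamma$ is a sentence $\gamma^{S,T}$, with its relation
symbols possibly renamed. The sentences of $\U(\gamma)$ are the conjunctions of a
$\U$-sentence and finitely many instances of $\gamma$. We define $\FOt(\gamma)$
likewise. Two copying steps compose into one, so both logics are closed under
copying up to equivalence.

A binary relation is \emph{one-to-one} if all its in-degrees and out-degrees are
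at most one. A logic \emph{projectively defines} a class of structures if the
class consists of the reducts of the models of one of its sentences.

\begin{theorem}\label{main}
For every universal relational sentence $\gamma$, with or without equality, the
following are equivalent.
\begin{enumerate}
\item $\gamma$ is uniformizable.
\item $\U(\gamma)$ has the finite model property.
\item $\U(\gamma)$ does not projectively define the class of one-to-one relations.
\end{enumerate}
\end{theorem}

In particular, consider any fragment of first-order logic that contains $\U$, is
closed under conjunction, renaming and copying, and has the finite model
property. All its universal relational sentences are uniformizable.

\begin{proof}[Proof of $1\Rightarrow2\Rightarrow3$]
Assume 1. Apply copying to $\exists\bar c\,\exists\bar P\,\theta$, labelling the
constants in the same way as variables. This shows that every sentence of
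$\U(\gamma)$ is satisfiable over the same domains as some $\U$-sentence $\varphi$
with constants. Suppose $\varphi$ has an infinite model, and let $S$ be the set
of values of the constants. Form $\varphi^{S,T}$ with $|T|=1$, labelling each
constant by its value. This is a satisfiable $\U$-sentence without constants.
By Theorem \ref{fmp} it has a finite model, and hence so does $\varphi$.

For $2\Rightarrow3$ we argue as in \cite{KK14,Ku16}: a one-to-one relation
satisfying
$\forall x\exists y\,R(x,y)\wedge\exists y\forall x\,\neg R(x,y)$
exists only on infinite domains.
\end{proof}

The implication $3\Rightarrow1$ follows from Propositions \ref{wild} and
\ref{tame} below. From now on we fix $\gamma$, with $k$ variables and with
arities between $1$ and $r$, where $r\geq2$. Let $\K$ be its class of models.
A structure is in $\K$ iff all its substructures with at most $k$ elements are.

Let $C$ be a finite subset of a structure, and let $a_1,\dots,a_j$ be distinct
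elements outside $C$. Their \emph{table over $C$} records the truth values of
the relational atoms that contain all of $a_1,\dots,a_j$ and whose other
arguments lie in $C$. To specify a structure on $C\cup V$, we give the structure
on $C$ and a table for each nonempty subset of $V$ of size at most $r$.
These choices are independent of one another.

\section{Defining one-to-one relations}\label{secrules}

Fix a finite, possibly empty, \emph{base} structure with domain $C$. Fix also a
finite set of \emph{colours}, each equipped with a one-element table over $C$.
A \emph{pattern} $P$ consists of a set $V(P)$ of coloured vertices and a set of
\emph{edges}. An edge is a set of between $2$ and $r$ vertices, labelled by one
table over $C$. The pattern is \emph{realizable} if some structure in $\K$ with
domain $C\cup V(P)$ extends the base and gives all vertices and edges their
prescribed tables. Sets that are not edges are unconstrained.

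A \emph{subpattern} is obtained by deleting vertices and edges.
A \emph{homomorphism} preserves colours and maps each edge bijectively onto an
edge, preserving its label. We identify isomorphic patterns. Patterns are finite,
except for the patterns called $\Pi$ below. By compactness, an infinite pattern
is realizable iff all its finite subpatterns are.

A \emph{twist} is a tuple $\tau=(P,u,v,A,B,X)$. Here $u,v$ are distinct vertices
of the pattern $P$, the set $A\cup B$ consists of all the edges that contain both
$u$ and $v$, and $X\subseteq V(P)\setminus\{u,v\}$. The sets $A$ and $B$ may
overlap. Put $T=X\cup\{u,v\}$ and $S=V(P)\setminus T$.

We build patterns on sets of the form $S\cup(\Delta\times T)$, where $(a,w)$ has
the colour of $w$. For an edge $e$ of $P$, let $e[a,b,c]$ be the copy of $e$, with
the same label, that uses $(a,w)$ for each $w\in X$, uses $(b,u)$ for $u$, and
uses $(c,v)$ for $v$. Divide the triples $(l,i,m)$ with $i<m$ in a linear order
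into three classes:
\[
O_1:\ l\leq i<m,\qquad O_2:\ i<l<m,\qquad O_3:\ i<m\leq l .
\]
The following patterns have the vertex set $S\cup([n]\times T)$.
\begin{itemize}
\item $W^t_n(\tau)$, for $t\in[3]$, has the edges $e[i,i,i]$ for
$e\notin B\setminus A$, and the edges $e[l,i,m]$ for $e\in B$ and
$(l,i,m)\in O_t$.
\item $Z_n(\tau)$ has the edges $e[l,i,i]$ for $e\notin B\setminus A$, and the
edges $e[l,i,m]$ for $e\in B$ and $i<m$. Here $l$ is arbitrary.
\end{itemize}
The \emph{ladder} $L_n(\tau)$ is obtained from $Z_n(\tau)$ by keeping only one
copy of $X$. It does not depend on $X$. It is the pattern $P$ with $u,v$ replaced
by $u_1,v_1,\dots,u_n,v_n$, where the pairs $(u_i,v_i)$ carry the edges in $A$
and the pairs $(u_i,v_m)$ with $i<m$ carry those in $B$.

A twist is \emph{flat} if no edge of $B$ meets $X$, and \emph{tied} if every edge
of $B$ does. Consider three rules for a class $\mathcal P$ of patterns.
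\begin{enumerate}
\item[(R1)] If $\tau$ is flat and $W^1_n(\tau)\in\mathcal P$ for all $n$, then
$L_n(\tau)\in\mathcal P$ for all $n$.
\item[(R2)] If $\tau_1,\tau_2,\tau_3$ are tied and $W^t_n(\tau_t)\in\mathcal P$
for all $t$ and $n$, then there is a $t$ such that $L_n(\tau_t)\in\mathcal P$ for
all $n$.
\item[(R3)] Let $X=\{z\}$, where $z$ lies in every edge of $B$ and in no edge of
$A$. If $Z_n(\tau)\in\mathcal P$ for all $n$, then $P\in\mathcal P$.
\end{enumerate}
We call $\gamma$ \emph{tame} if the realizable patterns obey these rules for every
base and every set of colours. The first two rules merge the $n$ copies of $X$
into one. They are combinatorial analogues of non-dividing in model theory
\cite{KP97}.

\begin{proposition}\label{wild}
If $\gamma$ is not tame, then $\U(\gamma)$ projectively defines the one-to-one
relations. If moreover $r=2$, then \textup{(R1)} fails and $\FOt(\gamma)$ suffices.
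\end{proposition}

\begin{proof}
We first construct a universal sentence $\delta$ of $\U(\gamma)$ in which the
binary symbol $R$ occurs only negatively. The class $\D$ of digraphs $(\Delta,R)$
that it projectively defines will contain all one-to-one relations and have
bounded out-degree. We use the following representation: if $R$ is one-to-one,
there are injections $\iota,\kappa$ from $\Delta$ into a linear order such that
$R(a,b)$ iff $\iota(a)=\kappa(b)$.

\emph{Suppose \textup{(R2)} fails} for $\tau_1,\tau_2,\tau_3$. Choose $n$ such that no
$L_n(\tau_t)$ is realizable. Take ternary symbols $G_1,G_2,G_3$ and the
$\U$-sentence
\begin{equation}\label{cover}
\forall x\forall y\forall z\Bigl(y=z\ \vee\ \bigvee_t\bigl(G_t(x,y,z)\vee G_t(x,z,y)\bigr)\Bigr).
\end{equation}
For the twist $\tau_t$, let $\Pi_t$ be the pattern on $S\cup(\Delta\times T)$ with
the edges
\begin{itemize}
\item $e[a,b,b]$ for $e\notin B\setminus A$, whenever $R(a,b)$ holds, or $e$
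misses $X$, or $e$ misses $\{u,v\}$;
\item $e[a,b,c]$ for $e\in B$, whenever $G_t(a,b,c)$ holds.
\end{itemize}
Realizability of $\Pi_t$ is expressed by the instance $\gamma^{C\cup S,T}$ over
fresh symbols, together with sentences that prescribe the base and the tables.
Each of these has the form $\forall\bar x(\alpha\rightarrow\beta)$, where $\alpha$
is $\top$, $R(x,y)$ or $G_t(x,y,z)$, and $\beta$ is a conjunction of literals.
Every relational atom in such a sentence has exactly the variables $\bar x$. For
the edges in $B$, this is because $\tau_t$ is tied. So these are $\U$-sentences.
Let $\delta$ assert (\ref{cover}) and the realizability of all three $\Pi_t$.

If $R$ is one-to-one, let $G_t(a,b,c)$ mean
$(\iota(a),\kappa(b),\kappa(c))\in O_t$. Then (\ref{cover}) holds. Reindex the
copies of $X$ by $\iota$ and those of $u,v$ by $\kappa$. This embeds every finite
subpattern of $\Pi_t$ in some $W^t_{n'}(\tau_t)$, so $\Pi_t$ is realizable.

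Now suppose that an element $a$ in a model of $\delta$ has sufficiently many
$R$-successors. By (\ref{cover}) and Ramsey's theorem, there are a $t$ and distinct
successors $b_1,\dots,b_n$ with $G_t(a,b_i,b_m)$ for all $i<m$. Then $\Pi_t$
contains $L_n(\tau_t)$, a contradiction. So out-degrees are bounded.

\emph{Suppose \textup{(R1)} fails.} Use the same construction with a single pattern $\Pi$
and a binary symbol $G(y,z)$ in place of the symbols $G_t(x,y,z)$. Its intended
meaning is $\kappa(y)<\kappa(z)$. Since the twist is flat, $e[a,b,c]$ does not
depend on $a$ for $e\in B$. Hence all conjuncts other than the instance of
$\gamma$ are in $\FOt$.

\emph{Suppose \textup{(R3)} fails.} Use (\ref{cover}) with $t\in[2]$. Let $\Pi_t$ contain
$e[c,a,b]$ in the following cases: $e\in A$ and $R(a,b)$; or $e\in B$ and
$G_t(a,b,c)$; or $e\notin A\cup B$. The assumption on $z$ makes the sentences
prescribing these edges uniform. If $R$ is one-to-one, let $G_1(a,b,c)$ mean
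$\iota(a)<\kappa(b)$ and let $G_2(a,b,c)$ mean $\iota(a)>\kappa(b)$. Then
(\ref{cover}) holds because $\kappa$ is injective. Each finite subpattern of
$\Pi_t$ embeds in some $Z_n(\tau)$, with the order reversed when $t=2$.
Conversely, suppose $a$ has distinct successors $b,c$ in a model of $\delta$.
By (\ref{cover}) we may assume $G_t(a,b,c)$. Then $S$ and the vertices
$(a,u),(b,v),(c,z)$ carry the unrealizable pattern $P$, a contradiction.

It remains to make the degree bound exact. The class $\D$ is closed under
subgraphs, and by compactness it contains every digraph whose finite subgraphs
are all in $\D$. Let $\Sigma_m$ be the star with $m$ outgoing edges, and write
disjoint unions additively. Let $m\geq1$ be maximal such that $n\Sigma_m\in\D$
for all $n$. Then there is a maximal $q\geq0$ such that
$n\Sigma_m+q\Sigma_{m+1}\in\D$ for all $n$. Choose $n_0$ with
$n_0\Sigma_m+(q+1)\Sigma_{m+1}\notin\D$.

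Given $(\Delta,R)$, form the digraph on $\Delta\times\{0,\dots,m\}$ with an edge
from $(a,0)$ to $(b,i)$ whenever $R(a,b)$ and $i\in[m]$. Let $R^*$ be its disjoint
union with $n_0\Sigma_m+q\Sigma_{m+1}$. If $R$ is one-to-one, then $R^*\in\D$.
If some $a$ has two successors, then $(a,0)$ has at least $2m\geq m+1$ successors,
and $R^*\notin\D$. Therefore $R$ is one-to-one iff both $R^*$ and $(R^{-1})^*$ are
in $\D$. This is expressed by copying $\delta$ and describing the two digraphs
with $\FOt$-sentences.

Finally, if $r=2$, then $B=\emptyset$ in (R2) and (R3). So (R2) follows from (R1),
and (R3) is trivial.
\end{proof}

\section{Closing cycles}\label{secforests}

In this section $\gamma$ is tame, and a base and a set of colours are fixed.
A \emph{default system} assigns a table $d(p_1,\dots,p_j)$ to every sequence of
$j$ colours, for $2\leq j\leq r$. It gives a \emph{default label} to every ordered
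set of $j$ vertices. The \emph{sum} $P_1\oplus\dots\oplus P_n$ is the disjoint
union of the $P_i$ with the following edges added. Every set of between $2$ and
$r$ vertices from pairwise different summands becomes an edge, with the default
label given by the order of the summands. A \emph{forest} is a pattern whose
vertex--edge incidence graph is acyclic.

\begin{proposition}\label{forests}
Let $\gamma$ be tame and fix a default system. Let $\I_0$ be a class of patterns
such that all sums of its members are realizable. Let $F$ be a pattern such that
every forest with a homomorphism to $F$ has a homomorphism to a member of $\I_0$.
Then $F$ is realizable.
\end{proposition}

By Zorn's lemma, extend $\I_0$ to a maximal class $\I$ such that all sums of
members of $\I$, with repetitions allowed, are realizable. A sum of subpatterns of
such sums is again a subpattern of such a sum. So $\I$ is closed under subpatterns
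and sums, and hence under disjoint unions. We shall prove that $F\in\I$.

\begin{lemma}\label{ideal}
The class $\I$ obeys \textup{(R1)--(R3)}. It contains every pattern that has a
homomorphism to a member of $\I$.
\end{lemma}

\begin{proof}
Let $Q\notin\I$. By maximality, some sum of members of $\I\cup\{Q\}$ is
unrealizable. Choose one with the fewest occurrences of $Q$, and regard one
occurrence as a hole. This gives an operation $\Gamma$ such that $\Gamma(Q)$ is
unrealizable, while $\Gamma(Q')$ is realizable for all $Q'\in\I$.

For a twist $\tau$ on $P$, let $\Gamma\tau$ be the twist on $\Gamma(P)$ with the
same $u,v,A,B,X$. Each edge added by $\Gamma$ has at most one vertex in the hole,
and its label depends on that vertex only through its colour. Hence $\Gamma\tau$
is a twist, and $\Gamma$ commutes with $W^t_n$, $Z_n$ and $L_n$. If a rule fails in
$\I$, choose such a $\Gamma$ for a missing conclusion, separately for each twist
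involved. Then the same rule fails for the realizable patterns, contrary to
tameness.

Now let $P\in\I$ and $u\in V(P)$. Add an isolated vertex $v$ with the colour of
$u$, and take $A=B=\emptyset$ and $X=V(P)\setminus\{u\}$. Then $W^1_n$ is a
disjoint union of members of $\I$. By (R1), the class $\I$ contains the pattern
obtained from $P$ by replacing $u$ with $n$ copies, each having all the edges of
$u$. Do this for every vertex of $P$ in turn. For large $n$, the result contains
any given pattern that has a homomorphism to $P$.
\end{proof}

Call a twist \emph{good} if all its ladders are in $\I$. This does not depend on
$X$, which we then omit.

\begin{lemma}\label{swap}
If $(P,u,v,A,B)$ is good, then so is $(P,v,u,B,A)$.
\end{lemma}

\begin{proof}
Form $Q_{h,n}$ from $P$ by replacing $u,v$ with $u_i,v_i$ for $i\in[h+n]$.
The edges outside $A\cup B$ are copied for every $i$. The pair $(u_i,v_m)$ carries
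\[
B\ \text{ if } i<m \text{ or } i=m\leq h,\qquad
A\ \text{ if } (m<i \text{ and } m\leq h) \text{ or } i=m>h,
\]
and nothing otherwise. Then $Q_{0,n}$ is the given ladder, and $Q_{h,0}$ contains
the ladder of length $h$ of $(P,v,u,B,A)$. We show by induction on $h$ that
$Q_{h,n}\in\I$ for all $n$.

Let $P'$ be $Q_{h+1,1}$ with all of $A\cup B$ placed on the last pair, and let
\[
\tau'=(P',u_{h+2},v_{h+2},A,B,\{v_{h+1}\}).
\]
This twist is flat, and $L_n(\tau')=Q_{h+1,n}$. Map $W^1_n(\tau')$ to $Q_{h,n+1}$
as follows. Send the $j$th copy of $u_{h+2}$ to $u_{h+1+j}$, send the $j$th copies
of both $v_{h+1}$ and $v_{h+2}$ to $v_{h+1+j}$, and fix the other vertices.
The $j$th copy of $v_{h+1}$ carries $B$ with $u_1,\dots,u_{h+1}$ and $A$ with the
$j$th copy of $u_{h+2}$, and its image has the corresponding edges. All other
edges are preserved by the definition of $Q_{h,n+1}$. So the map is a
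homomorphism. Lemma \ref{ideal} gives $W^1_n(\tau')\in\I$, and (R1) gives
$Q_{h+1,n}\in\I$.
\end{proof}

\begin{lemma}\label{mix}
If $(P,u,v,A,B)$ is good, then $P\in\I$.
\end{lemma}

\begin{proof}
We use induction on the size of the symmetric difference of $A$ and $B$, for all
$P$ at once. If $A\subseteq B$ or $B\subseteq A$, then $P$ is a subpattern of the
ladder of length two.

Suppose $A\setminus B=\{e\}$ and $B\setminus A=\{f\}$. These are different sets of
vertices, so by Lemma \ref{swap} we may assume there is a $z\in f\setminus e$.
Let $B'$ consist of the edges in $A\cup B$ that contain $z$, and $A'$ of the
others. Then $A'\subseteq A$ and $B'\subseteq B$. Hence $Z_n(P,u,v,A',B',\{z\})$
has a homomorphism to the given ladder of length $n$. By Lemma \ref{ideal} and
(R3), $P\in\I$.

In the remaining case, Lemma \ref{swap} lets us assume $|B\setminus A|\geq2$.
Pick $g\in B\setminus A$. For $J\subseteq[n]$, let $L^J_n$ be the ladder with $g$
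added on the pairs $(u_i,v_i)$ with $i\in J$. We show that $L^J_n\in\I$ by a
subsidiary induction on $|J|$, for all $n$ at once. The case $J=\emptyset$ is the
assumption. For $i\in J$, consider the twist
\[
\bigl(L^J_n,\ u_i,\ v_i,\ A,\ (A\cap B)\cup\{g\}\bigr).
\]
Its ladder of length $n'$ is a subpattern of some $L^{J'}_{n+n'-1}$ with
$|J'|=|J|-1$. So this twist is good. Its symmetric difference is
$(A\setminus B)\cup\{g\}$, and the main induction hypothesis gives $L^J_n\in\I$.

Taking $J=[n]$, we see that $(P,u,v,A\cup\{g\},B)$ is good. Its symmetric
difference is smaller too, so $P\in\I$.
\end{proof}

\begin{lemma}\label{defaults}
Let $Q_1,\dots,Q_s\in\I$, and let $\prec$ be a linear order on their disjoint
union with $Q_1\prec\dots\prec Q_s$. Let $P$ be obtained from this union by adding
any set $D$ of new edges, with the default labels given by $\prec$. Then $P\in\I$.
\end{lemma}

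\begin{proof}
A \emph{trace} on $Q_i$ is a set $e\cap V(Q_i)$ of size at least two, where
$e\in D$. The \emph{weight} of $Q_i$ is $(w_r,\dots,w_2)$, where $w_j$ is the
number of different traces of size $j$ on $Q_i$. Order weights lexicographically.
We use induction on the multiset of weights. Replacing a member of a multiset by
finitely many smaller ones generates a well-founded order \cite{DM79}.

If there are no traces, then $P$ is a subpattern of $Q_1\oplus\dots\oplus Q_s$.
Otherwise pick a trace $f=\{a_1\prec\dots\prec a_j\}$ on a part $Q$. Define twists
$\tau_1,\tau_2,\tau_3$ on $P$ by taking $(u,v)$ to be
\[
(a_{j-1},a_j),\qquad(a_1,a_j),\qquad(a_1,a_2),
\]
respectively. In each of them, $B=\{e\in D\mid e\cap V(Q)=f\}$, the set $A$
consists of the other edges containing $u$ and $v$, and
$X=V(Q)\setminus\{u,v\}$.

The pattern $W^t_n(\tau_t)$ again has the form described in the lemma, with $Q$
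replaced by $n$ consecutive copies, each ordered like $Q$. Indeed, our choice of
$(u,v)$ ensures that for $(l,i,m)\in O_t$ the vertices of $e[l,i,m]$ come in the
same order as those of $e$. So their label is still the default label.
No new traces arise on the other parts. A trace on a copy of $Q$ is either a copy
of an old trace other than $f$, or a copy of a proper subset of $f$. Thus every
copy has smaller weight than $Q$, and $W^t_n(\tau_t)\in\I$ by induction.

If $j=2$, then $\tau_1$ is flat. If $j>2$, all three twists are tied. By (R1) or
(R2), one of them is good, and Lemma \ref{mix} gives $P\in\I$.
\end{proof}

\begin{lemma}\label{local}
If all subpatterns of $P$ with at most $k$ vertices are in $\I$, then $P\in\I$.
\end{lemma}

\begin{proof}
Take any sum of members of $\I\cup\{P\}$. Order its vertices compatibly with the
order of the summands, and add all missing edges with default labels. The result
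specifies a structure. On any set $V$ of at most $k$ vertices, it induces a pattern
of the kind described in Lemma \ref{defaults}. That pattern is realizable and
prescribes all tables, so the substructure on $C\cup V$ is in $\K$. Hence the
whole structure is in $\K$. By the maximality of $\I$, we get $P\in\I$.
\end{proof}

The last step follows the idea behind the theorem of Ne\v set\v ril and Tardif
\cite{NT00} that the minimal obstructions of a homomorphism duality are trees.

\begin{proof}[Proof of Proposition \ref{forests}]
Suppose $F\notin\I$. Let $\mathcal O$ be the set of patterns outside $\I$ that have
at most $k$ vertices and a homomorphism to $F$. It is finite, and it is nonempty by
Lemma \ref{local}. Among the members of $\mathcal O$ that are minimal in the
homomorphism preorder, choose $H$ with the fewest vertices. By Lemma \ref{ideal},
the image of an endomorphism of $H$ is again a minimal member of $\mathcal O$.
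So every endomorphism of $H$ is an automorphism.

By the assumption on $F$ and Lemma \ref{ideal}, $H$ is not a forest. So there are
an edge $e$ and a path that joins two distinct vertices $u,v\in e$ without using
$e$. Take a shortest such path. Its inner vertices lie outside $e$. Consider the
flat twist $\tau=(H,u,v,A,\{e\},V(H)\setminus e)$, where $A$ consists of the other
edges containing $u$ and $v$.

We claim that $W^1_n(\tau)\in\I$ for all $n$. Let $\pi$ be its projection onto $H$.
If the claim fails, Lemma \ref{local} gives a subpattern $H'\in\mathcal O$ of
$W^1_n(\tau)$. It maps to $H$, so by minimality $H$ maps to $H'$. Composing with an
automorphism of $H$, we obtain a homomorphism $h\colon H\to W^1_n(\tau)$ such that
$\pi\circ h$ is the identity. For $e'\neq e$, every edge projecting onto $e'$ has
the form $e'[i,i,i]$. Following the path, we see that $h(u)$ and $h(v)$ have the
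same index. But in every edge projecting onto $e$, their indices differ. This
proves the claim.

By (R1), $\tau$ is good. Lemma \ref{mix} now gives $H\in\I$, a contradiction.
\end{proof}

\section{Tame axioms are uniformizable}\label{seccharts}

A \emph{chart} of $\M\in\K$ consists of a finite base $C\subseteq M$ and a
partition of $M\setminus C$ into finitely many \emph{cells}. Its \emph{size} is
$|C|$ plus the number of cells. A table over $C$ is \emph{allowed} for the cells
$(c_1,\dots,c_j)$ if it is the table of some tuple of distinct elements in
$c_1\times\dots\times c_j$. Let $\mathfrak N$ be a structure extending the base.
A \emph{sorting} of $\mathfrak N$ assigns a cell to each element of
$N\setminus C$, so that every tuple of at most $r$ distinct such elements has an
allowed table. The chart is \emph{safe} if every structure that has a sorting is
in $\K$. Note that $\M$ itself has a sorting.

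Our aim is to show that all models of a tame $\gamma$ have safe charts of bounded
size. We first extract a pattern from a structure that lacks safe charts.

Let $\M\in\K$, and let $\BB$ be an algebra of subsets of $M$. Assume that $\BB$
contains every set that is first-order definable, with parameters, in an expansion
of $\M$ by members of $\BB$. Given a finite base $C\subseteq M$, we use finitely
many non-principal ultrafilters of $\BB$ as colours. The table of the colour $p$ is
the table over $C$ of $p$-almost all elements. A pattern is \emph{abundant} if, for
every choice of sets $Y_p\in p$, there is an injection of its vertices into
$M\setminus C$ that respects all prescribed tables and sends the vertices of colour
$p$ into $Y_p$.

\begin{lemma}\label{limit}
Suppose no chart of $\M$ with cells in $\BB$ is safe, and let $C_0\subseteq M$ be
finite. Then there are a finite base $C\supseteq C_0$, colours as above, and an
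unrealizable pattern $F$ such that every forest with a homomorphism to $F$ has a
homomorphism to an abundant pattern.
\end{lemma}

\begin{proof}
The charts with cells in $\BB$ form a directed set under enlarging the base and
refining the cells. Fix an ultrafilter on this set that contains, for each chart,
the set of its refinements. For each chart $\lambda$, with base $C_\lambda$, choose
a sorted structure outside $\K$. In it, choose distinct elements $w_1,\dots,w_m$,
with $m\leq k$, that induce a substructure $\mathfrak F\notin\K$. The number $m$
and the structure $\mathfrak F$, with its elements so numbered, are the same for
almost all $\lambda$.

Let $D^\lambda_i$ be $\{w_i\}$ if $w_i\in C_\lambda$, and the cell assigned to $w_i$
otherwise. Then
\[
p_i=\{Y\in\BB\mid D_i^\lambda\subseteq Y\text{ for almost all }\lambda\}
\]
is an ultrafilter of $\BB$. If $p_i$ is principal, then $w_i$ is its generator for
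almost all $\lambda$. Let $C_1$ be the set of these generators, and let $V$ be the
set of the other indices. As $\M\in\K$, the set $V$ is nonempty.

Let $e\subseteq V$ with $1\leq|e|\leq r$, and let $Y_i\in p_i$ for $i\in e$. Then
there are distinct elements $a_i\in Y_i$ whose table over $C_1$ is that of
$(w_i)_{i\in e}$ in $\mathfrak F$. Indeed, for almost all $\lambda$ we have
$C_1\subseteq C_\lambda$ and $D^\lambda_i\subseteq Y_i$. Take $a_i=w_i$ when
$w_i\in C_\lambda$. For the other indices, take a tuple in $\M$ witnessing that
their table over $C_\lambda$ is allowed.

Put $C=C_0\cup C_1$. There are only finitely many tables over $C$, and each $p_i$
is closed under finite intersections. So for each $e$, a single table over $C$ is
attained by such tuples $(a_i)$ for all choices of the $Y_i$. These tables define a
pattern $F$ on $V$, in which $i$ has the colour $p_i$. A realization of $F$ would
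contain $\mathfrak F$, so $F$ is unrealizable.

Let $Q$ be a forest with a homomorphism to $F$, and let $Y_p\in p$ be given. We may
assume that these sets are disjoint from each other and from $C$, and that all
elements of $Y_p$ have the table of $p$. A \emph{placement} is a map into $M$ that
sends the vertices of colour $p$ into $Y_p$, is injective on each edge, and
respects labels. For a tree in $Q$ with a root $w$ of colour $p$, let $Y$ be the
set of images of $w$ under placements of that tree. Then $Y\in\BB$. We show that
$Y\in p$, by induction on the number of edges.

If $w$ lies in no edge, then $Y=Y_p$. If it lies in several, split the tree at $w$
and intersect the sets given by induction. Suppose it lies in exactly one edge $e$.
The other vertices of $e$ are roots of smaller trees. If $Y\notin p$, we can realize
the label of $e$ with $w$ in $Y_p\setminus Y$ and with the other vertices in the
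sets given by induction. This extends to a placement, contradicting the definition
of $Y$.

So $Q$ has a placement for every choice of the $Y_p$. Its image is one of finitely
many homomorphic images of $Q$. By closure under intersections again, one of these
occurs for all choices, and that one is abundant.
\end{proof}

\begin{lemma}\label{somechart}
If $\gamma$ is tame, then every $\M\in\K$ has a safe chart.
\end{lemma}

\begin{proof}
Suppose not, and apply Lemma \ref{limit} with $\BB$ the power set of $M$. Define
$d(p_1,\dots,p_j)$ to be the table that $(a_1,\dots,a_j)$ has for $p_1$-almost all
$a_1$, \dots, for $p_j$-almost all $a_j$, with the quantifiers in this order.

Call a tuple $(a_1,\dots,a_i)$ with assigned colours $p_1,\dots,p_i$ \emph{typical}
if it satisfies the remaining part of this condition for every continuation
$p_{i+1},\dots,p_j$ with $\max(i,2)\leq j\leq r$. The empty tuple is typical.
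For each colour $p$, a typical tuple of length less than $r$ remains typical when
extended by $p$-almost any element.

Now embed abundant patterns $P_1,\dots,P_n$ into $\M$ one after another. At each
step, choose $Y_p$ to avoid the elements already used, and to consist of typical
extensions of all typical tuples of length less than $r$ among them. This embeds
$P_1\oplus\dots\oplus P_n$ into $\M$. So all sums of abundant patterns are
realizable. By Proposition \ref{forests}, $F$ is realizable, a contradiction.
\end{proof}

A bound on the size does not follow directly by compactness, because the cells of a
chart of an ultraproduct need not come from the factors. We construct a second
default system to get around this. The device of shrinking lists by fixing a few
values is reminiscent of the algorithms in \cite{FH06}.

\begin{lemma}\label{bounded}
If $\gamma$ is tame, then there is an $n$ such that every $\M\in\K$ has a safe
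chart of size at most $n$.
\end{lemma}

\begin{proof}
Suppose that for each $n$ some $\M_n\in\K$ has no safe chart of size at most $n$.
Let $\M$ be a non-principal ultraproduct of the $\M_n$. It lies in $\K$ and is
$\aleph_1$-saturated \cite[Theorem 6.1.1]{CK90}. Let $\BB$ consist of the
ultraproducts of subsets of the $M_n$. By \L o\'s's theorem, $\BB$ is closed under
definability. Moreover, a chart with cells in $\BB$ has the same base structure and
allowed tables as a chart of $\M_n$ for almost all $n$. So no such chart is safe.

By Lemma \ref{somechart}, $\M$ has some safe chart, with base $C_0$, say. Apply
Lemma \ref{limit} to $\BB$ and $C_0$, obtaining $C$ and $F$. Move the elements of
$C\setminus C_0$ from their cells into the base. The chart remains safe, since a
sorting for the new chart extends to one for the old chart. All sortings below
refer to the new chart.

Call a finite partial assignment $g$ of cells to elements of $M\setminus C$
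\emph{admissible} if it extends to a sorting of $\M$. For a cell $c$, let
$Y_n(g,c)$ be the set of all $b\notin C\cup\operatorname{dom}g$ with the following
property: $g\cup\{b\mapsto c\}$ extends to a sorting of every substructure
consisting of $C$, $\operatorname{dom}g$, $b$ and at most $n$ further elements.
These sets are definable with parameters and decrease with $n$. By compactness,
their intersection consists of those $b$ for which $g\cup\{b\mapsto c\}$ is
admissible. For a colour $p$, define the list
\[
\Lambda_p(g)=\{c\mid Y_n(g,c)\in p\text{ for all }n\}.
\]
Extending $g$ can only shrink the lists. Choose an admissible $g_0$ that minimizes
their total size, and write $\Lambda_p=\Lambda_p(g_0)$. We make two observations.
\begin{enumerate}
\item There are sets $Y_p\in p$ such that every sorting of $\M$ extending $g_0$
maps $Y_p$ into $\Lambda_p$. To obtain $Y_p$, remove from $M$ the set
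$C\cup\operatorname{dom}g_0$ and, for each $c\notin\Lambda_p$, a set
$Y_n(g_0,c)\notin p$.
\item Given a colour $p$ and finitely many admissible $g\supseteq g_0$, there is a
new element $b$ such that $g\cup\{b\mapsto c\}$ is admissible for all these $g$ and
all $c\in\Lambda_p$. Indeed, by the choice of $g_0$, the countably many definable
sets $Y_n(g,c)$ concerned all lie in $p$. By saturation they have a common element.
\end{enumerate}
Given colours $p_1,\dots,p_j$, apply the second observation $j$ times. We get
distinct $b_1,\dots,b_j$ such that every assignment of cells from
$\Lambda_{p_1}\times\dots\times\Lambda_{p_j}$ to them is admissible. Let
$d(p_1,\dots,p_j)$ be their table. It is allowed for every sequence of cells in
that product.

Consider a sum of abundant patterns. Embed each summand separately using the sets
$Y_p$, and pull back a sorting of $\M$ that extends $g_0$. Each vertex of colour $p$
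receives a cell in $\Lambda_p$. Add all missing edges with default labels, for any
order. The resulting structure has only allowed tables, so it is in $\K$. Thus all
sums of abundant patterns are realizable. By Proposition \ref{forests}, $F$ is
realizable, a contradiction.
\end{proof}

\begin{proposition}\label{tame}
If $\gamma$ is tame, then it is uniformizable.
\end{proposition}

\begin{proof}
For a chart, take constants for the base elements and unary predicates for the
cells. Let $\theta$ say that the constants induce a copy of the base, that the
predicates partition the other elements, and that for each $j\leq r$ any $j$
distinct such elements have an allowed table. This is a uniform universal sentence.
If the chart is safe, then $\theta$ implies $\gamma$.

Safe charts of the size given by Lemma \ref{bounded} yield finitely many sentences
$\theta_1,\dots,\theta_s$, and every model of $\gamma$ expands to a model of one of
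them. Introduce nullary predicates $q_1,\dots,q_s$, assert $\bigvee_iq_i$, and
replace each conjunct $\forall\bar x\,\psi$ of $\theta_i$ by
$\forall\bar x(q_i\rightarrow\psi)$. The conjunction of all these sentences
uniformizes $\gamma$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Deciding uniformizability}

Let $S$ and $T\neq\emptyset$ be finite. An \emph{array} is a structure on
$S\cup(\N\times T)$ in which every increasing partial map of $\N$ induces a partial
isomorphism fixing $S$. Its \emph{natural chart} has the base $S$ and the cells
$\N\times\{t\}$ for $t\in T$.

\begin{theorem}\label{decide}
A universal relational sentence $\gamma$ with $k$ variables is uniformizable iff
the natural chart of every array in $\K$ with $|S|,|T|\leq k$ is safe. Hence it is
decidable, given $\gamma$, whether $\U(\gamma)$ has the finite model property.
\end{theorem}

\begin{proof}
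The bound on $S$ and $T$ is immaterial. If a natural chart is unsafe, then at most
$k$ elements of some sorted structure violate $\gamma$. We may restrict the array
to the base elements and cells that these use.

Suppose $\gamma$ is equivalent to $\exists\bar c\,\exists\bar P\,\theta$, with
$\theta$ uniform universal. Expand an array in $\K$ to a model of $\theta$, and let
$S^+$ consist of $S$ and the values of the constants. By Ramsey's theorem, there is
an infinite $J\subseteq\N$ such that $J\times T$ avoids $S^+$ and forms an array
over $S^+$ in the expanded vocabulary.

Let $\mathfrak N$ have a sorting for the natural chart. For each nonempty set of at
most $r$ elements of $N\setminus S$, choose a tuple in $J\times T$ with the same
cells and the same table over $S$. Give the set the expanded table of that tuple
over $S^+$. This defines a structure $\mathfrak N^+$ on $S^+\cup(N\setminus S)$
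whose reduct contains $\mathfrak N$.

Consider a conjunct $\forall\bar x\,\psi$ of $\theta$ and an assignment in
$\mathfrak N^+$. Let $e$ be the set of values outside $S^+$ that occur in the
$X$-atoms of $\psi$. Fix $S^+$, map $e$ to its chosen tuple, and extend this
injectively to the other values, respecting cells and staying inside $J\times T$.
This map preserves equalities, $X$-atoms and atoms with at most one variable.
So $\psi$ holds. Thus $\mathfrak N^+\models\theta$, and $\mathfrak N\in\K$.

Conversely, suppose all arrays in $\K$ have safe natural charts. By Proposition
\ref{tame} it suffices to show that $\gamma$ is tame. Let $\tau$ be a twist
satisfying its premise in one of the rules. By Ramsey's theorem and compactness, a
single array in $\K$, with base $C\cup S$, realizes all the patterns
$W^t_n(\tau)$, or all the patterns $Z_n(\tau)$, of that premise.

Group the edges of the conclusion, which is $L_n(\tau)$ or $P$, by their sets of
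vertices outside $S$. The labels in each group occur together on one tuple of the
array, in the corresponding cells. For $L_n(\tau)$, a group involving $u_i$ and
$v_m$ with $i<m$ consists of edges from $B$ and occurs at any triple in $O_t$.
Every other group occurs at a single index. For (R3), the group of $\{u,v\}$ is $A$
and that of $\{u,v,z\}$ is $B$, so each group occurs in $Z_2(\tau)$. Give each set
of at most $r$ vertices outside $S$ the table over $C\cup S$ of such a tuple.
If it has no group, use any tuple in the right cells. The result has a sorting, so
it is in $\K$, and it realizes the conclusion.

Finally, an array is determined by its first $\max(k,r)$ indices, and these also
determine whether it is in $\K$. Safety can be tested on the structures with at
most $k$ elements outside the base. So the criterion is a finite check.
\end{proof}

For example, let $T=\{x,u,v\}$. Join $(i,x)$ to $(i,u)$ and $(i,v)$, and join
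$(i,u)$ to $(m,v)$ whenever $i<m$. This array is a triangle-free graph, but its
natural chart allows a triangle. So triangle-freeness is not uniformizable.

\section{Two-variable logic}

For binary vocabularies, the base logic can be weakened. If the axiom is also
equality-free, the loss of the finite model property brings undecidability.

\begin{theorem}\label{binary}
Let $\gamma$ be a universal sentence with at most binary relation symbols.
\begin{enumerate}
\item $\FOt(\gamma)$ has the finite model property iff $\gamma$ is uniformizable.
In that case its satisfiability problem is decidable.
\item If $\gamma$ is equality-free and not uniformizable, then satisfiability and
finite satisfiability for $\FOt(\gamma)$ are undecidable.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\gamma$ is uniformizable, Theorem \ref{main} gives the finite model property.
Decidability follows by searching for a finite model and a refutation in parallel.
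Otherwise $\gamma$ is not tame. By Proposition \ref{wild}, the rule (R1) fails and
$\FOt(\gamma)$ projectively defines the one-to-one relations. The infinity axiom
used for Theorem \ref{main} has two variables, so the first claim follows.

Assume now that $\gamma$ is also equality-free. A realization can then be pulled
back along any homomorphism of patterns. Take the pattern $\Pi$ built from the
failure of (R1) in the proof of Proposition \ref{wild}. Let $\mathcal E$ be the
class of structures $(\Delta,R,G)$ for which $\Pi$ is realizable; we do not impose
(\ref{cover}). This class is projectively definable in $\FOt(\gamma)$. Membership
in it is determined by finite substructures, and it contains every structure with a
homomorphism to one of its members.

For a word $m_1\dots m_s$ of positive integers, let $\Phi(m_1\dots m_s)$ consist of
disjoint $R$-stars with $m_1,\dots,m_s$ leaves, where $G$ is a strict linear order
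on all the leaves that lists them star by star. The failure of (R1) gives
$\Phi(1^n)\in\mathcal E$ for all $n$, and $\Phi(n)\notin\mathcal E$ for some $n$.
Here exponents denote repetition. Choose $m$ maximal such that
$\Phi(m^n)\in\mathcal E$ for all $n$, and then $q$ maximal such that
$\Phi(m^n(m+1)^q)\in\mathcal E$ for all $n$. Fix $n_0$ with
$\Phi(m^{n_0}(m+1)^{q+1})\notin\mathcal E$.

Given $(\Delta,R,G)$, define a structure on $\Delta\times\{0,\dots,m\}$ as follows,
where $i,j\in[m]$. There is an $R$-edge from $(a,0)$ to $(b,i)$ if $R(a,b)$. There
is a $G$-edge from $(b,i)$ to $(c,j)$ if $G(b,c)$, or if $b=c$ and $i<j$. Add a copy
of $\Phi(m^{n_0}(m+1)^q)$. Put the leaves of its first $n_0$ stars $G$-before all
the elements $(b,i)$, and its other leaves $G$-after them. Let $\mathcal E'$ be the
class of those $(\Delta,R,G)$ for which the result lies in $\mathcal E$. By copying,
$\mathcal E'$ is projectively definable. It has two properties.
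\begin{itemize}
\item In its members, $R(a,b)$ and $R(a,c)$ imply $\neg G(b,c)$. Otherwise
$\Phi(m^{n_0}(m+1)^{q+1})$ would have a homomorphism to the result.
\item It contains $(\Delta,R,G)$ whenever there are maps $\iota,\kappa$ into a
linear order such that $R(a,b)$ implies $\iota(a)=\kappa(b)$, and $G(b,c)$ implies
$\kappa(b)<\kappa(c)$. In that case each finite part of the result has a
homomorphism to some $\Phi(m^n(m+1)^q)$.
\end{itemize}

Let $H,V,D$ be binary relations on $\Delta$. On $\Delta\times\{0,1,2\}$, let $R$
link $(y,0)$ to $(x,1)$ when $H(x,y)$, and to $(z,2)$ when $V(y,z)$. Assert that
there are $G_1,G_2$, each forming with $R$ a member of $\mathcal E'$, whose union
contains every pair $((x,1),(z,2))$ with $\neg D(x,z)$. By the first property, this
implies
\[
\forall x\forall y\forall z\bigl(H(x,y)\wedge V(y,z)\rightarrow D(x,z)\bigr).
\]
The assertion is true when $H$ and $V$ are permutations and $D$ is their composite.
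To see this, order $\Delta$ linearly and put $\iota(y,0)=y$, $\kappa(x,1)=H(x)$ and
$\kappa(z,2)=V^{-1}(z)$, with the other values arbitrary. Let $G_1$ and $G_2$
consist of the pairs on which $\kappa$ increases and decreases, respectively.

Now take this assertion and its version with $H$ and $V$ exchanged. Add that
$H,V,D$ are one-to-one and that every element has an $H$-successor and a
$V$-successor. In every model, $H$ and $V$ are commuting injective functions.
The grid $\mathbb Z^2$ and all finite tori expand to models. The constraints of a
domino system can be added in $\FOt$. The resulting sentence is satisfiable iff the
system tiles the quadrant, or equivalently the plane. It is finitely satisfiable iff
the system tiles some torus. Both problems are undecidable
\cite[Section 3.1]{BGG97}.
\end{proof}

The second claim needs the assumption on equality. The axiom saying that a relation
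is one-to-one is not uniformizable, but its instances are expressible in
two-variable logic with counting, which is decidable \cite{PH05}.

We leave two questions open. The first is which non-uniformizable axioms give
decidable extensions when equality or higher arities are allowed. The second is
whether Theorem \ref{main} remains true when copying is replaced by relativization
to unary predicates, with constants added to the base logic.

\begin{thebibliography}{99}

\bibitem{BK21}
A.~Barsukov and M.~M. Kant\'e.
\newblock Generalisations of matrix partitions: complexity and obstructions.
\newblock arXiv:2107.13809, 2021.

\bibitem{BCV09}
J.~van Benthem, B.~ten Cate, and J.~V\"a\"an\"anen.
\newblock Lindstr\"om theorems for fragments of first-order logic.
\newblock {\em Logical Methods in Computer Science}, 5(3), 2009.

\bibitem{BGG97}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\newblock {\em The Classical Decision Problem}.
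\newblock Springer, 1997.

\bibitem{CK90}
C.~C. Chang and H.~J. Keisler.
\newblock {\em Model Theory}.
\newblock North-Holland, third edition, 1990.

\bibitem{CE12}
B.~Courcelle and J.~Engelfriet.
\newblock {\em Graph Structure and Monadic Second-Order Logic}.
\newblock Cambridge University Press, 2012.

\bibitem{DM79}
N.~Dershowitz and Z.~Manna.
\newblock Proving termination with multiset orderings.
\newblock {\em Communications of the ACM}, 22(8):465--476, 1979.

\bibitem{FH06}
T.~Feder and P.~Hell.
\newblock Full constraint satisfaction problems.
\newblock {\em SIAM Journal on Computing}, 36(1):230--246, 2006.

\bibitem{FHX07}
T.~Feder, P.~Hell, and W.~Xie.
\newblock Matrix partitions with finitely many obstructions.
\newblock {\em Electronic Journal of Combinatorics}, 14, 2007.

\bibitem{FH77}
S.~F\"oldes and P.~L. Hammer.
\newblock Split graphs.
\newblock {\em Congressus Numerantium}, 19:311--315, 1977.

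\bibitem{HK14}
L.~Hella and A.~Kuusisto.
\newblock One-dimensional fragment of first-order logic.
\newblock In {\em Proc. of AiML}, pages 274--293, 2014.

\bibitem{IK18}
J.~Iso-Tuisku and A.~Kuusisto.
\newblock Uniform one-dimensional fragment over ordered structures.
\newblock arXiv:1812.08732, 2018.

\bibitem{KK14}
E.~Kiero\'nski and A.~Kuusisto.
\newblock Complexity and expressivity of uniform one-dimensional fragment with equality.
\newblock In {\em Proc. of MFCS (1)}, pages 365--376, 2014.

\bibitem{KK15}
E.~Kiero\'nski and A.~Kuusisto.
\newblock Uniform one-dimensional fragments with one equivalence relation.
\newblock In {\em Proc. of CSL}, pages 597--615, 2015.

\bibitem{KO12}
E.~Kiero\'nski and M.~Otto.
\newblock Small substructures and decidability issues for first-order logic with two variables.
\newblock {\em Journal of Symbolic Logic}, 77(3):729--765, 2012.

\bibitem{KP97}
B.~Kim and A.~Pillay.
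\newblock Simple theories.
\newblock {\em Annals of Pure and Applied Logic}, 88:149--164, 1997.

\bibitem{Kr19}
A.~Kruckman.
\newblock Disjoint $n$-amalgamation and pseudofinite countably categorical theories.
\newblock {\em Notre Dame Journal of Formal Logic}, 60(1):139--160, 2019.

\bibitem{Ku16}
A.~Kuusisto.
\newblock On the uniform one-dimensional fragment.
\newblock arXiv:1604.01673, 2016.

\bibitem{NT00}
J.~Ne\v set\v ril and C.~Tardif.
\newblock Duality theorems for finite structures (characterising gaps and good characterisations).
\newblock {\em Journal of Combinatorial Theory, Series B}, 80(1):80--97, 2000.

\bibitem{Ob82}
W.~Oberschelp.
\newblock Asymptotic 0-1 laws in combinatorics.
\newblock In {\em Combinatorial Theory}, Lecture Notes in Mathematics 969, pages 276--292. Springer, 1982.

\bibitem{Ot01}
M.~Otto.
\newblock Two variable first-order logic over ordered domains.
\newblock {\em Journal of Symbolic Logic}, 66(2):685--702, 2001.

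\bibitem{PH05}
I.~Pratt-Hartmann.
\newblock Complexity of the two-variable fragment with counting quantifiers.
\newblock {\em Journal of Logic, Language and Information}, 14(3):369--395, 2005.

\bibitem{Sh73}
S.~Shelah.
\newblock There are just four second-order quantifiers.
\newblock {\em Israel Journal of Mathematics}, 15:282--300, 1973.

\end{thebibliography}

\end{document}
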